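# A Trichotomy for Bandit Problems with Arriving Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every class of payoff functions, how fast new actions can arrive in a noisy contextual bandit problem before no-regret learning becomes impossible. Up to logarithmic factors there are only three answers: a learner can absorb $T$ actions in $T$ rounds, or $\sqrt T$ actions, or not even two. Two combinatorial parameters decide the case. Neither "Knows What It Knows" (KWIK) learnability nor online learnability is necessary, even for the fastest rate. We prove a second trichotomy for actions that may also depart, and derive from it an exact characterization of KWIK learnability in terms of bandit problems.

## 1. Introduction

We study multi-armed bandit (MAB) problems in which the action pool grows over time and each action has its own unknown payoff function of the state. Advertisers entering a market are one example, and workers joining a crowdsourcing service are another. Abernethy et al. (2013) introduced this model to ask which kind of supervised learning is needed for large bandit problems. They showed that if the class $\mathcal F$ of payoff functions is KWIK-learnable (Li et al., 2011), the number of actions $N(t)$ may grow almost linearly. They also exhibited an online-learnable class for which $N(t)=\sqrt t$ is already too fast.

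These results give one sufficient condition and one hard example. Our main contribution is the answer for every class. It depends on whether one can learn *which of two functions is larger*, and on whether many functions can each have a *niche*, a state at which it beats all the others.

| Comparisons learnable? | Number of niches | Critical $N(t)$, up to logarithms |
|---|---|---|
| yes | bounded | $t$ |
| yes | unbounded | $\sqrt t$ |
| no | any | two actions are too many |

Thus a class that can be handled with two actions can be handled with nearly $\sqrt t$ of them. A class that can be handled with $\sqrt t$ actions can be handled with nearly $t$. The difficulty in both statements is that the payoffs themselves may be impossible to predict, so the algorithm cannot rely on online regression.

We then allow actions to depart. The same three rates appear, with a different boundary between the first two. This model yields a converse to the reduction of Abernethy et al.: a class is KWIK-learnable if and only if its payoffs can be both maximized and minimized without regret when $\sqrt t$ actions come and go.

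The general guarantees we know of all need stronger assumptions. Optimism supports nearly linear growth when the eluder dimension is bounded (Russo & Van Roy, 2013). SquareCB (Foster & Rakhlin, 2020), with one regressor per action, supports growth of nearly $\sqrt t$ when online regression has logarithmic regret. Bounds based on the complexity of the policy class (Auer et al., 2002) need no regression, but can stop at $t^{1/3}$, as we show in Section 4.1. Arriving arms have also been studied without states (Ghalme et al., 2021; Zheng et al., 2026). Our results belong with other classifications of learning under partial feedback (Raman et al., 2024; Hanneke & Wang, 2024), and with reductions from many actions to pairs (Beygelzimer & Langford, 2009). They are information-theoretic, and we make no claims about running time.

## 2. Bandits with Arriving Actions

**The Setting.** The learner knows a class $\mathcal F$ of functions from a state space $\mathcal X$ to $[0,1]$. We assume $|\mathcal F|\ge2$. Actions are numbered in order of arrival, and action $i$ has an unknown payoff function $f_i\in\mathcal F$. Two actions may share a function.

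On round $t$ the learner sees a state $x_t$ and the pool $A_t=\{1,\dots,n_t\}$, where $n_t$ is nondecreasing. It plays $a_t\in A_t$ and observes $y_t=f_{a_t}(x_t)+\eta_t$. The $\eta_t$ are independent standard Gaussians, although our regret upper bounds use only sub-Gaussianity. Rounds with an empty pool are skipped at no cost.

An *instance* consists of the functions, states and arrival times. These are arbitrary, but fixed before play begins. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{i\in A_t}f_i(x_t)-f_{a_t}(x_t)\Big).$$

**Definition 1.** *A nondecreasing function $N(\cdot)$ is* feasible *for $\mathcal F$ if some algorithm has $R(T)/T\to0$, uniformly over the instances with $n_t\le N(t)$ for all $t$.*

**Example: Skilled Workers.** A task has a topic and a difficulty in $[0,1]$. A worker has a topic and a skill in $[0,1]$. The payoff is 1 if the topics agree and the difficulty is at most the skill, and 0 otherwise. Even with one topic this is the class of thresholds, which is neither online-learnable nor KWIK-learnable.

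## 3. Assumptions: Learnable Comparisons and Few Niches

### 3.1. Comparison Learning

Call an example $(x,b)\in\mathcal X\times\{\pm1\}$ *valid* for a pair $(f,g)$ at scale $\epsilon$ if $b\,(f(x)-g(x))>\epsilon$. States at which $f$ and $g$ nearly tie give no valid example.

**Definition 2.** *Consider complete binary trees whose internal nodes are labeled by states, with the two edges out of each node labeled $\pm1$. The* comparison dimension *$d(\epsilon)$ is the largest depth of such a tree in which every root-to-leaf path consists of examples valid at scale $\epsilon$ for a single pair in $\mathcal F^2$.*

This is the Littlestone dimension of a partial concept class (Littlestone, 1988; Alon et al., 2021), and Littlestone's algorithm applies. For a list $S$ of examples, let $V(S)$ be the set of pairs for which all of $S$ is valid. Define its dimension as above using only pairs from $V(S)$, with value $-1$ if it is empty. The *comparator* $h_S(x)$ is a sign $b$ maximizing the dimension of $V(S+(x,b))$.

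If $V(S)$ is nonempty, appending $(x,-h_S(x))$ lowers its dimension, since otherwise two trees could be joined at $x$ into a deeper one. Consequently:

> (L) If every example of a list contradicts the comparator of the examples before it, and all are valid for one pair, then the list has length at most $d(\epsilon)$.

Conversely, any deterministic predictor can be forced into $d(\epsilon)$ mistakes on valid examples by walking down a tree.

**Example Revisited: Skilled Workers.** Predict that $f$ is better until this is refuted. From then on, predict $g$ on the topic of the refuting task and $f$ elsewhere. This makes at most one mistake, so $d(\epsilon)\le1$. If workers may instead handle arbitrary intervals of difficulties, comparing $[0,\theta]$ with $[\theta,1]$ is a binary search, and $d(1/2)=\infty$.

### 3.2. Niches

**Definition 3.** *The* niche number *$s(\epsilon)$ is the largest $n$ for which there are $g_1,\dots,g_n\in\mathcal F$ and $z_1,\dots,z_n\in\mathcal X$ with $g_i(z_i)>g_j(z_i)+\epsilon$ whenever $j\ne i$.*

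This is a one-sided relative of the star number (Hanneke & Yang, 2015; Foster et al., 2021). We call $d$ or $s$ *finite* if it is finite for every $\epsilon>0$, and *infinite* otherwise. We can now state the main result.

**Theorem 1.** *Every class $\mathcal F$ falls into one of three cases.*

- *(a) If $d$ and $s$ are finite, then every $N(t)=o(t/\log^8t)$ is feasible, and every feasible $N$ is $o(t)$.*
- *(b) If $d$ is finite and $s$ is infinite, then every $N(t)=o(\sqrt t/\log^{3/2}t)$ is feasible, and every feasible $N$ is $o(\sqrt t)$.*
- *(c) If $d$ is infinite, then $N(t)\equiv2$ is not feasible.*

**Example Revisited: Skilled Workers.** Of two workers with the same topic, one is at least as good everywhere. So for $\epsilon<1$ the niche number is the number of topics. Finitely many topics give case (a), infinitely many give case (b), and intervals give case (c).

## 4. A Reduction of MAB to Comparison Learning

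Fix a horizon $T$, a bound $N$ on the number of actions, and $\epsilon\in(0,1/4]$. Assume that $d$ is finite, and put
$$D=1+d(\epsilon/4),\qquad L=\ln(NT/\epsilon),\qquad H=\log_2(N+1).$$
Constants hidden in the finite-horizon bounds are absolute.

The idea is to give every pair of actions its own comparator. A comparator needs exact examples involving two actions at one state, whereas the learner sees one noisy payoff per round. We obtain the examples in hindsight, since past payoffs can be reconstructed even when future ones cannot be predicted.

Suppose an algorithm designates some of its plays as *samples*, before seeing their payoffs. Let $\pi_\tau(i)$ be the probability, given the past, that round $\tau$ is a sample of action $i$.

**Lemma 1.** *There are a number $m\ge1$ with $m=O(DL^2/\epsilon^2)$, and estimates $\hat f_i^t(\tau)$ for $\tau\le t$, computed from the states and samples of the first $t$ rounds, with the following property. With probability at least $1-1/T$, for all $i\le N$ and $t\le T$,*
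$$\sum_{\tau\le t}\pi_\tau(i)\,\mathbf 1\big[\,|\hat f_i^t(\tau)-f_i(x_\tau)|>5\epsilon\,\big]\le m.\tag{1}$$

The proof is in the Appendix. We call an estimate *accurate* if its error is at most $5\epsilon$.

Under uniform exploration, a faulty comparator could persist for about $N$ rounds before being noticed, for a total cost of order $N^3$. We instead match exploration to the influence each comparator has on the decision.

Given a tournament on a set $K$, the procedure $\mathtt{Select}$ starts with all of $K$ as survivors. It repeatedly draws a uniformly random survivor as *pivot* and retains only the survivors that beat it. When none remain, it outputs the last pivot. Two actions *meet* if one is drawn as pivot while the other is a survivor.

This is quick-select, whose tolerance of near-ties was shown by Acharya et al. (2016). We also use the symmetry of random pivots, as in Ailon et al. (2008).

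**Lemma 2.** *Let $p(i)$ be the probability that $i$ is ever a pivot.*

1. *$\sum_ip(i)\le\log_2(|K|+1)$.*
2. *Actions $i$ and $j$ meet with probability at most $2\min\{p(i),p(j)\}$.*
3. *Assign real values to the actions. If in no meeting the loser's value exceeds the winner's by more than $\alpha$, the output is within $2\alpha$ of the best value.*

*Proof.* From $r$ survivors, one step leaves $(r-1)/2$ in expectation. The first claim follows by induction and the concavity of $\log_2(r+1)$.

While $i$ and $j$ both survive, they are equally likely to be drawn. The two ways of meeting therefore have the same probability, which is at most both $p(i)$ and $p(j)$.

Finally, let $u$ be the pivot at the step that removes the best action. Then $u$ is that action or beat it in a meeting, and the output is $u$ or beat $u$ in a meeting. □

For later use, we let the algorithm choose within a set $K_t\subseteq A_t$ of *candidates*, which may depend on the past.

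**Algorithm 1** $\mathtt{PivotBandit}$

Start with an empty list $S_{ij}$ for every pair $i<j$. On round $t$:

1. Form a tournament on $K_t$ in which, for $i<j$, action $i$ beats $j$ exactly when $h_{S_{ij}}(x_t)=+1$. Compute its pivot probabilities $p_t$. Set $\pi_t(i)=\epsilon\,p_t(i)/H$ on $K_t$, and $\pi_t(i)=0$ elsewhere.
2. With probability $\pi_t(i)$, play $i$ as a sample. With the remaining probability, which is at least $1-\epsilon$, play the output of $\mathtt{Select}$.
3. Compute the estimates $\hat f^t$. Then, for each pair $i<j$:
   - Give each round $\tau$ the weight $w_\tau=\min\{\pi_\tau(i),\pi_\tau(j)\}$.
   - Among the rounds since this pair's last update, let $U$ be those on which the estimate of the declared loser exceeds that of the declared winner by more than $11\epsilon$.
   - If $U$ has weight at least $4Dm$, *update*: draw $\tau\in U$ in proportion to $w_\tau$, and append $(x_\tau,-h_{S_{ij}}(x_\tau))$ to $S_{ij}$. If the list now has length $D$, empty it.

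**Theorem 2.** *Let $P$ be the number of pairs of actions that are ever candidates together. Algorithm 1 satisfies*
$$\mathbb E\sum_{t\le T}\Big(\max_{i\in K_t}f_i(x_t)-f_{a_t}(x_t)\Big)\le43\epsilon T+O\big(\mathbb E[P]\,D^3L^3/\epsilon^3\big)+1.$$

*Proof.* Let $\sigma$ be the first $t$ at which (1) fails for some action, with $\sigma=T+1$ if there is none. A pair *errs* on a round if the true payoff of its declared loser exceeds that of its declared winner by more than $21\epsilon$. Fix a pair, and let $W_{ij}$ be the total weight of the rounds before $\sigma$ on which it errs.

The pair's updates divide time into *epochs*, within which its comparator is fixed. Consider the part of an epoch that precedes $\sigma$. Its last round has weight at most 1. At the end of its next-to-last round, if there is one, no update was made and (1) held. Every erring round of the epoch up to that point either lay in $U$ or had an inaccurate estimate for $i$ or $j$. The former have weight less than $4Dm$, and the latter have weight at most $2m$. So each epoch contributes at most $7Dm$ to $W_{ij}$.

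Group the epochs into *cycles* of $D$, each starting with an empty list. Since $D>d(\epsilon)$, property (L) shows that a cycle can be completed only if one of its examples is invalid for $(f_i,f_j)$. A round of $U$ with two accurate estimates gives a valid example. Hence an update made before $\sigma$ is invalid with conditional probability at most $2m/(4Dm)$.

It follows that each cycle is completed before $\sigma$ with conditional probability at most $1/2$. At most two cycles begin before $\sigma$ in expectation. All weights are zero until $i$ and $j$ are first candidates together, and the argument applies conditionally on the history at that time. Thus
$$\mathbb E\sum_{i<j}W_{ij}\le14D^2m\,\mathbb E[P].\tag{2}$$

Now condition on the past at round $t$. By Lemma 2, $\mathtt{Select}$ loses at most $42\epsilon$ unless some erring pair meets. The conditional expected regret is therefore at most
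$$43\epsilon+2\sum_{\{i,j\}\text{ errs}}\min\{p_t(i),p_t(j)\}=43\epsilon+\frac{2H}{\epsilon}\sum_{\{i,j\}\text{ errs}}\min\{\pi_t(i),\pi_t(j)\}.$$
It is also at most 1. The sum of these conditional expectations is at most
$$43\epsilon T+\frac{2H}\epsilon\sum_{i<j}W_{ij}+T\,\mathbf 1[\sigma\le T].$$
Take expectations and apply (2) and Lemma 1. □

**Corollary 1.** *If $d$ is finite, every $N(t)=o(\sqrt t/\log^{3/2}t)$ is feasible.*

*Proof.* Take $K_t=A_t$, so that $P\le N^2$. Restart the algorithm at each time $2^r$, with horizon $2^r$ and action bound $N(2^{r+1})$. For fixed $\epsilon$, the bound on the average regret of run $r$ tends to $43\epsilon$. It therefore tends to zero if $\epsilon$ decreases slowly enough with $r$. □

### 4.1. No Weaker Assumption Suffices

Comparison learning is necessary for each individual class.

**Theorem 3.** *If $d(\epsilon)=\infty$, then for every $T$ and every algorithm there is a two-action instance with $R(T)\ge\epsilon T/4$.*

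One might also hope that $N$ functions can hide only about $N$ independent comparisons, which would give a shorter route to Corollary 1. This is false.

**Proposition 1.** *There is a $\{0,1\}$-valued class with $d(\epsilon)\le8$ for all $\epsilon$ such that, for every $N$, some distribution over $N$-action instances forces regret $\frac12\binom N2$ in $\binom N2$ rounds. This holds even if all payoffs are revealed exactly after each round.*

For this class the best-action policies have Littlestone dimension $\Omega(N^2)$. A regret bound of the usual form $\sqrt{NT\cdot\text{dimension}}$ is then vacuous beyond $N\approx T^{1/3}$. Both proofs are in the Appendix.

## 5. Nearly Linear Arrival Rates

We now assume that $s$ is also finite, and put $k=\lfloor2s(\epsilon)\ln T\rfloor+1$. With few niches, any set of actions has a small subset that is almost as good on every round.

**Lemma 3.** *For every nonempty finite set $B$ of actions there is a tuple $K^*\in B^k$ with $\max_{i\in K^*}f_i(x_t)\ge\max_{i\in B}f_i(x_t)-\epsilon$ for all $t\le T$.*

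*Proof.* Say that an action *covers* a round if it is within $\epsilon$ of the best in $B$ on that round. Let $U$ be a nonempty set of rounds, and let $q$ be the largest number of them covered by one action of $B$.

Choose a best action for each round of $U$. Join two rounds if the action chosen for either covers the other. This graph has average degree at most $2(q-1)$, so by Turán's theorem it has an independent set of size at least $|U|/(2q)$. The states and actions of an independent set satisfy Definition 3, and hence $q\ge|U|/(2s(\epsilon))$.

After $k$ greedy choices, at most $Te^{-k/(2s(\epsilon))}<1$ rounds remain uncovered. □

The algorithm searches for such tuples and offers only their members as candidates. To accommodate arrivals we use the decomposition of Bentley & Saxe (1980). Split $\{1,\dots,n_t\}$ into consecutive *blocks* of decreasing size, one for each power of two in the binary expansion of $n_t$.

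At most $H$ blocks are current at once, and each block is current for one interval of rounds, its *lifetime*. Blocks of equal size are disjoint, so the sizes of all blocks that ever occur sum to at most $2HN$. Let $M_B=mH|B|/\epsilon$.

**Algorithm 2** $\mathtt{CoreBandit}$

When a block $B$ first appears, put the tuples of $B^k$ in uniformly random order. On round $t$:

1. The *core* of a current block is its first unrefuted tuple. If none is left, keep the previous core. Let $K_t$ be the union of the current cores.
2. Run a round of Algorithm 1 with candidates $K_t$, but divert probability $\epsilon$ from $\mathtt{Select}$ to a *block sample*. This plays a uniform action of a uniform current block.
3. Compute a second family of estimates $\tilde f^t$ by Lemma 1, using only the block samples.
4. For each current block $B$, permanently *refute* every $K\in B^k$ for which some $i\in B$ satisfies
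$$\tilde f_i^t(\tau)>\max_{j\in K}\tilde f_j^t(\tau)+11\epsilon$$
on more than $(k+1)M_B$ rounds $\tau\le t$ of the lifetime of $B$.

**Theorem 4.** *Algorithm 2 has $R(T)\le66\epsilon T+O\big(N\,s(\epsilon)^3D^3L^8/\epsilon^3\big)$.*

*Proof.* We first count the cores. Given the past, the law of each round's block sample depends only on the instance. The refutation times are therefore independent of the random orders. The $r$th tuple becomes a core only if it strictly outlives its $r-1$ predecessors, which has probability at most $1/r$. So a block has at most $Q=1+k\ln N$ cores in expectation.

We next count the rounds on which a core is poor. Assume that (1) holds for $\tilde f$, since its failure costs at most 1 in expectation. During the lifetime of $B$, each of its actions is block-sampled with probability at least $\epsilon/(H|B|)$. So at any time, each such action's estimate is inaccurate on at most $M_B$ rounds of that lifetime.

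It follows that the tuple $K^*$ of Lemma 3 is never refuted, because each round counted against it in step 4 requires one of $k+1$ estimates to be inaccurate.

Suppose that $K$ is unrefuted after round $t$. For each $i\in K^*$, the inequality $f_i>\max_{j\in K}f_j+21\epsilon$ then holds on at most $2(k+1)M_B$ rounds of the lifetime so far. Hence $K$ falls more than $22\epsilon$ short of the best action of $B$ on at most $2k(k+1)M_B$ of these rounds. Allow each core one further round, on which it is refuted. Summing over cores and blocks gives
$$\mathbb E\sum_t\Big(\max_{i\in A_t}f_i(x_t)-\max_{i\in K_t}f_i(x_t)\Big)\le22\epsilon T+1+Q\sum_B\big(2k(k+1)M_B+1\big).$$
The last term is $O(Ns(\epsilon)^3DL^8/\epsilon^3)$.

Finally we count pairs. Suppose that $i<j$ are candidates together, and let $B$ be the current block of $i$. The later blocks have total size less than $|B|$, so $j$ lies in $B$ or among the next $|B|$ actions. Therefore
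$$\mathbb E[P]\le\sum_BkQ\cdot2|B|=O\big(Ns(\epsilon)^2L^4\big).$$
Block samples leave the probabilities $\pi_t$ of Algorithm 1 unchanged, so the proof of Theorem 2 applies with an extra cost of $\epsilon T$. Adding the two bounds completes the proof. □

**Impossibility Results.** Unboundedly many niches always force a quadratic cost, whatever else the class contains.

**Theorem 5.** *Suppose that $s(\epsilon)=\infty$, and let $n$ be a positive multiple of 4. For every algorithm there is an instance with $n$ actions, all present from the start, such that $R(n^2/8)\ge\epsilon n^2/32$.*

*Proof.* We adapt the phase construction that Abernethy et al. (2013, Theorem 5) used for point functions. The new issue is that payoffs outside the niches may reveal which action is which.

Let $T=n^2/8$ and $\delta=1/(2\sqrt T)$. Take a very long sequence as in Definition 3 and keep its first index. Partition $[0,1]$ into intervals of length at most $\delta$, group the later functions by the interval containing their value at $z_1$, and retain the largest group. Repeat on that group. After relabeling we obtain $g_1,\dots,g_n$, states $z_1,\dots,z_n$, and numbers $b_i$ with
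$$|g_j(z_i)-b_i|\le\delta\qquad\text{for all }j>i.$$

Assign the functions to actions by a uniformly random permutation. For $i=1,\dots,n/2$, phase $i$ presents $z_i$ for $n/4$ rounds.

Consider an ideal game in which each $g_j$ with $j>i$ has mean exactly $b_i$ during phase $i$. Condition on the locations of $g_1,\dots,g_{i-1}$. The location of $g_i$ is uniform among more than $n/2$ actions, and no observation depends on it until it is played in phase $i$. So with probability at least $1/2$ it is never played in that phase.

The KL divergence between the real and ideal games is at most $T\delta^2/2$. By Pinsker's inequality their total variation distance is at most $1/4$. Each real phase therefore costs at least $\epsilon n/4$ with probability at least $1/4$. Sum over the $n/2$ phases. □

*Proof of Theorem 1.* Case (c) is Theorem 3. The upper bound in (b) is Corollary 1. The upper bound in (a) follows from Theorem 4 by the same restarts.

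Suppose that $s$ is infinite and $N(t)\ge c\sqrt t$ for infinitely many $t$. For such a $t$, leave the pool empty before round $t$, and then apply Theorem 5 with $n=4\lfloor c\sqrt t/4\rfloor$. This forces regret $\Omega(t)$ within $O(t)$ rounds.

Suppose instead that $N(t)\ge ct$ infinitely often. Choose $f,g\in\mathcal F$ and $x$ with $f(x)>g(x)$. On round $t$ introduce $n=2\lfloor ct/2\rfloor$ actions, a random one with function $f$ and the rest with $g$. Present $x$ for $n/2$ rounds. With probability at least $1/2$ the better action is never played, so the regret is again $\Omega(t)$. □

## 6. A Model for Departing Actions

Thresholds are easy in the arriving action model because a strong worker makes weaker ones irrelevant forever. If the strong worker can leave, the learner must know about the others. This is where KWIK learning becomes necessary.

**Setting.** The available set $A_t$ is now an arbitrary subset of the $n_t\le N(t)$ actions that have arrived, fixed in advance, as in sleeping bandits (Kleinberg et al., 2010). Our lower bounds use only permanent departures. The *ordered niche number* $\vec s(\epsilon)$ is defined as in Definition 3, except that the inequality is required only for $j>i$.

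**Theorem 6.** *With departures, Theorem 1 holds with $\vec s$ in place of $s$, and with $\log^2t$ in place of $\log^8t$.*

*Proof.* Corollary 1, Theorem 3 and the linear lower bound apply unchanged. Theorem 5 holds for ordered niches if $g_i$ departs after phase $i$. This reveals only locations on which the proof already conditions. It remains to prove the upper bound when $d$ and $\vec s$ are finite.

We use optimism, with a one-sided form of the counting argument of Russo & Van Roy (2013). Treat every play as a sample. On round $t$, let $V_i$ consist of the $g\in\mathcal F$ that differ from $\hat f_i^{t-1}$ by more than $5\epsilon$ on at most $m$ earlier plays of $i$. Play an available $i$ maximizing $\sup_{g\in V_i}g(x_t)$, breaking ties deterministically. Then $\pi_\tau(i)=\mathbf 1[a_\tau=i]$, and (1) gives $f_i\in V_i$ throughout.

Assume (1), and suppose that $i$ is played on round $t$ with regret above $11\epsilon$. Then some $g_t\in V_i$ has $g_t(x_t)>f_i(x_t)+11\epsilon$. Also, $g_t\le f_i+10\epsilon$ on all earlier plays of $i$, with at most $2m$ exceptions.

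Given $q$ such rounds for action $i$, *thin* them by repeatedly keeping the latest remaining round and deleting its exceptions. At least $q/(2m+1)$ rounds are kept. Any two kept rounds $\tau<t$ satisfy $g_\tau(x_\tau)>g_t(x_\tau)+\epsilon$. Hence $q\le(2m+1)\vec s(\epsilon)$, and
$$R(T)\le11\epsilon T+N(2m+1)\vec s(\epsilon)+1.$$
Restart as in Corollary 1. □

**Equivalence with KWIK Learning.** A KWIK learner for an unknown $f\in\mathcal F$ sees an arbitrary sequence of states. At each state it either predicts the value of $f$, or says $\perp$ and receives a noisy value. The class is *KWIK-learnable* if, for all $\epsilon,\delta>0$, some learner says $\perp$ at most $\mathbf B(\epsilon,\delta)<\infty$ times and, with probability at least $1-\delta$, makes only $\epsilon$-accurate predictions. Write $1-\mathcal F=\{1-f:f\in\mathcal F\}$.

**Theorem 7.** *For every class $\mathcal F$, the following are equivalent.*

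1. *$\mathcal F$ is KWIK-learnable.*
2. *With departures, $N(t)=\sqrt t$ is feasible for both $\mathcal F$ and $1-\mathcal F$.*
3. *Both $\mathcal F$ and $1-\mathcal F$ have finite ordered niche number.*

Under a closure condition, the same conclusion holds in the original model.

**Corollary 2.** *Suppose that $\mathcal F=1-\mathcal F$ and that $\mathcal F$ contains the constant functions. Then $N(t)=\sqrt t$ is feasible without departures if and only if $\mathcal F$ is KWIK-learnable.*

Both proofs are in the Appendix. We leave open whether the logarithmic gaps in Theorem 1 can be closed, and whether the trichotomy persists when states are chosen in response to the learner's past play and payoffs.

## A. Appendix

### A.1. Proof of Lemma 1

A set of states is *$\alpha$-shattered* if there are levels at those states around which $\mathcal F$ realizes every sign pattern with margin at least $\alpha$. Pairing the function for each pattern with the function for the opposite pattern shows that such a set has size at most $d(\alpha)$.

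We use the covering theorem of Alon et al. (1997). If every $\epsilon/4$-shattered set of a $[0,1]$-valued class has size at most $D$, then the restriction of the class to any $t$ points has a sup-norm $\epsilon$-cover of size $\exp(O(D\ln^2(t/\epsilon)))$.

Let $C_t$ be such a cover on $x_1,\dots,x_t$. It is not random, because the states are fixed in advance. Choose $\lambda=O(DL^2)$ with $\lambda\ge1$ and $e^\lambda\ge NT^2|C_t|$ for all $t$.

Fix $i$ and $t$. For $c,c'\in C_t$, let $\Delta(c,c')=\{\tau\le t:|c_\tau-c'_\tau|>4\epsilon\}$ and
$$Z(c,c')=\sum_{\tau\in\Delta(c,c')}\mathbf 1[\tau\text{ is a sample of }i]\;\mathrm{sgn}(c'_\tau-c_\tau)\Big(y_\tau-\frac{c_\tau+c'_\tau}2\Big).$$
Note that $Z(c,c')=-Z(c',c)$. Let $\hat f_i^t$ be a $c\in C_t$ minimizing $\max_{c'}Z(c,c')$. This is selection by pairwise tests, in the style of Devroye & Lugosi (2001).

Let $c^*\in C_t$ be within $\epsilon$ of $f_i$. Each sampled term of $Z(c,c^*)$ is a constant greater than $\epsilon$, plus or minus $\eta_\tau$. So if $\xi_\tau$ is the term for $\tau\in\Delta(c,c^*)$, then
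$$\mathbb E\big[e^{-\epsilon\xi_\tau}\mid\text{past}\big]\le1-\pi_\tau(i)\big(1-e^{-\epsilon^2/2}\big)\le e^{-\pi_\tau(i)\epsilon^2/4}.$$
Markov's inequality for the resulting supermartingale gives, with probability at least $1-e^{-\lambda}$,
$$\epsilon Z(c,c^*)\ge\frac{\epsilon^2}4\sum_{\tau\in\Delta(c,c^*)}\pi_\tau(i)-\lambda.\tag{3}$$
By a union bound, (3) holds for all $i$, $t$ and $c$ with probability at least $1-1/T$.

On this event $Z(c^*,c)\le\lambda/\epsilon$ for every $c$. The choice of $\hat f_i^t$ then gives $Z(\hat f_i^t,c^*)\le\lambda/\epsilon$. By (3), the set $\Delta(\hat f_i^t,c^*)$ has $\pi$-weight at most $m=8\lambda/\epsilon^2$. Outside that set the error is at most $5\epsilon$. □

### A.2. Proof of Theorem 3

The tree prescribes only signs, so the observed payoffs could reveal later parts of the path. We dilute this information by skipping levels.

Take a tree of depth $2T^2$ and a uniformly random path $b=(b_1,b_2,\dots)$. Give the two actions a pair of functions for which this path is valid. Divide the levels into $T$ consecutive groups of $2T$, and independently choose a uniform level $\ell_t$ in group $t$. Let $x_t$ be the state at level $\ell_t$ on the path. It is determined by $\ell_t$ and $b_{<\ell_t}$, and the learner loses more than $\epsilon$ unless it guesses $b_{\ell_t}$.

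We help the learner by revealing $\ell_t$ and $b_{<\ell_t}$ before round $t$, and independent noisy payoffs of both actions afterwards. Let $Y$ comprise the levels and noisy payoffs of the rounds before $t$. A unit-variance Gaussian with mean in $[0,1]$ has KL divergence at most $1/8$ from one with mean $1/2$. Hence
$$\sum_\ell I(b_\ell;Y\mid b_{<\ell})=I(b;Y)\le T/4.$$
The level $\ell_t$ is independent of $(b,Y)$, so the term with $\ell=\ell_t$ is at most $1/8$ on average. By Pinsker's and Jensen's inequalities, the guess succeeds with probability at most $1/2+\sqrt{1/16}=3/4$. The regret averaged over instances is thus at least $\epsilon T/4$. □

### A.3. Proof of Proposition 1

List all pairs of positive integers as $e_0,e_1,\dots$, so that for every $N$ the pairs within $\{1,\dots,N\}$ come first. States are finite binary strings. The bit that follows a string $x$ *selects* the smaller or the larger member of $e_{|x|}$. For an integer $i$ and an infinite string $u$, let $f_{i,u}(x)=1$ if $x$ is a prefix of $u$ and the next bit of $u$ selects $i$. Otherwise let $f_{i,u}(x)=0$.

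Use the actions $f_{1,u},\dots,f_{N,u}$ for a uniformly random $u$, and present the prefixes of $u$ in order. On each of the first $\binom N2$ rounds exactly one action pays 1, and a fresh fair bit decides which. This gives the regret bound.

To bound $d$, consider a pair $f=f_{i,u}$ and $g=f_{j,v}$. By symmetry, suppose that the first valid example is a state $x$ with $f(x)=1$ and $g(x)=0$. Then $i$ is one of the two members of $e_{|x|}$. There are two rules for later states $x'$.

- If $j\ne i$, predict $f$ exactly when $i\in e_{|x'|}$. This can be wrong only at the prefix of $v$ whose level has the pair $\{i,j\}$.
- If $j=i$, predict $f$ exactly when some $f_{i,w}$ equals 1 at both $x$ and $x'$. This is correct when $f(x')=1$. Suppose it predicted $f$ when $g(x')=1$ and $f(x')=0$. Extend $x$ and $x'$ by the bits that select $i$. One extension is a prefix of the other, which forces $g(x)=1$ or $f(x')=1$, a contradiction.

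Try the four combinations of a value of $i$ and a rule in turn. Memorize past examples, and abandon a combination at its second mistake. The correct one errs at most once, so there are at most $1+3\cdot2+1=8$ mistakes. □

### A.4. Proof of Theorem 7

**(1) implies (2).** We first make the don't-know bound logarithmic in $1/\delta$. Line up $O(\log(1/\delta))$ independent learners, each with failure probability $1/10$. Pass each state down the line until some learner says $\perp$, and give the feedback to that learner alone. If none says $\perp$, predict the median.

A learner's input sequence is determined by its predecessors, so conditionally on them it fails with probability at most $1/10$. By a Chernoff bound, a majority never fail, except with probability $\delta$.

Abernethy et al. (2013, Theorem 3) run one KWIK learner per action. They play an action whose learner says $\perp$ if there is one, and otherwise the action with the highest prediction. This gives
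$$R(T)\le N(T)\mathbf B(\epsilon,\delta)+2\epsilon T+\delta N(T)T.$$
Their proof is unchanged if only the available actions are consulted. Take $\delta=1/T$ and restart as in Corollary 1. Reflecting the observations gives the same result for $1-\mathcal F$.

**(2) implies (3).** This follows from Theorem 6.

**(3) implies (1).** Let $E(\rho)$ be the sum of the two ordered niche numbers at scale $\rho$. We use the following fact twice.

> (E) Suppose that $g_1,\dots,g_q\in\mathcal F$ satisfy $|g_r(z_r)-f(z_r)|>2\rho$, and $|g_r(z_j)-f(z_j)|\le\rho$ for all $j<r$. Then $q\le E(\rho)$.

Indeed, the indices with $g_r(z_r)>f(z_r)$ form ordered niches for $\mathcal F$, and the others do so for $1-\mathcal F$.

Put $\rho=\epsilon/36$, and fix a budget $n$ of don't-know answers, to be chosen below. Following Ben-David et al. (2009), we define experts that act on sequences of at most $n$ states. An expert lists at most $E(\rho)$ positions, each with a value from a grid of spacing $\rho$. At a listed position it outputs the listed value. Elsewhere it evaluates a canonically chosen member of $\mathcal F$ that is within $\rho/2$ of the listed values at all earlier listed positions. If there is no such member, it outputs 0. The number $J$ of experts is polynomial in $n$.

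Every $f\in\mathcal F$ is tracked within $2\rho$ by some expert on any such sequence. To see this, list a position whenever the error there would otherwise exceed $2\rho$, using the grid value nearest to $f$. By (E), at most $E(\rho)$ positions are listed.

Let $(z_r,y_r)$ be the observations received after don't-know answers, and run the experts on the $z_r$. For experts $c,c'$, let $\zeta_r=\mathrm{sgn}(c'_r-c_r)$ if $|c'_r-c_r|>5\rho$, and $\zeta_r=0$ otherwise. Put $\beta=\sqrt{2n\ln(2nJ^2/\delta)}$ and
$$V=\Big\{g\in\mathcal F:\ \Big|\sum_r\zeta_r\,(y_r-g(z_r))\Big|\le\beta\text{ for all }c,c'\Big\}.$$
If all members of $V$ agree within $\epsilon$ at the current state, the learner predicts with any of them. Otherwise it says $\perp$. If $V$ is empty or the budget is spent, it predicts arbitrarily.

Each $\zeta_r$ is determined before the noise in $y_r$ is drawn. By the sub-Gaussian martingale inequality and a union bound, the target $f$ stays in $V$ with probability at least $1-\delta$. On this event all predictions are accurate as long as the budget lasts. We show that it does last.

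Let $g\in V$, and take experts $c$ and $c'$ that track $f$ and $g$ respectively. Then $\sum_r\zeta_r(g(z_r)-f(z_r))\le2\beta$, and each term with $\zeta_r\ne0$ exceeds $\rho$. Where $\zeta_r=0$ we have $|g(z_r)-f(z_r)|\le9\rho$. So $g$ is within $9\rho$ of $f$ on all observed states, with at most $2\beta/\rho$ exceptions.

At each don't-know answer, some $g\in V$ differs from $f$ by more than $18\rho$ at the current state. Thin these answers as in the proof of Theorem 6, and apply (E) at scale $9\rho$. Their number is at most $(1+2\beta/\rho)E(9\rho)$. For fixed $\epsilon$ and $\delta$ this is $O(\sqrt{n\log n})$, which is less than $n$ when $n$ is large enough. □

### A.5. Proof of Corollary 2

KWIK learnability implies feasibility by Theorem 7. Conversely, if $\sqrt t$ is feasible, then $d$ and $s$ are finite by Theorem 1. By Theorem 7 and the symmetry of $\mathcal F$, it suffices to show that $\vec s$ is finite. We use a Ramsey argument like that of Li et al. (2022).

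Suppose that $\vec s(\epsilon)=\infty$, and let $\rho=\epsilon/20$. Color each pair $i<j$ of an ordered niche sequence by the rounded values of $g_i(z_i)$, $g_j(z_i)$ and $g_i(z_j)$. Ramsey's theorem gives arbitrarily long subsequences, each with numbers $a,b,c$ such that $g_j(z_i)$ is within $\rho$ of $a$ for $j<i$, of $c$ for $j=i$, and of $b$ for $j>i$. Here $c>b+\epsilon-2\rho$.

If $a\le b+\epsilon/2$, the subsequence satisfies Definition 3 at scale $\epsilon/4$.

Otherwise, compare each even-indexed $g_j$ with the constant $(a+b)/2$ on the odd-indexed states. The difference is below $-\epsilon/8$ before index $j$ and above $\epsilon/8$ after it. Binary search over $j$ gives a comparison tree at scale $\epsilon/8$ whose depth is logarithmic in the length of the subsequence.

Thus $s(\epsilon/4)$ or $d(\epsilon/8)$ is infinite, a contradiction. □
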